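\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}

\newcommand{\CSP}{\mathrm{CSP}}
\newcommand{\Var}{\mathit{Var}}
\newcommand{\Cl}{\mathit{Cl}}
\newcommand{\Res}{\mathrm{Res}}
\newcommand{\Tree}{\mathrm{Tree}}
\newcommand{\cone}{\mathrm{cone}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Continuous Spines of Random Constraint Satisfaction Problems:
Stretched Exponential Resolution Complexity at the Transition Point}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Istrate, Boettcher and Percus showed that a continuous spine implies a
$2^{o(n)}$ bound on the resolution complexity of a random constraint
satisfaction problem, and suggested that such problems resemble random 2-SAT.
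We show that at the transition point, over arbitrary finite domains, the bound
cannot be replaced by $2^{n^{\beta}}$ for any $\beta<1$. For every rational
$\alpha\in(0,1)$ we construct a random problem with binary constraints over a
fixed non-boolean domain that has a sharp threshold and a continuous spine, and
whose first unsatisfiable formula has resolution complexity
$2^{\Theta(n^{\alpha})}$. This holds with probability $1-\delta$ for every
$\delta>0$, with constants depending on $\delta$, and for both general and
tree-like (DPLL) resolution.

The hardness is confined to the transition: at every fixed density above the
threshold these problems have polynomial refutations. A non-boolean domain is
necessary. With the definitions of Istrate et al., and a positive threshold
density, a continuous spine forces arity two, so the boolean case has
refutations of linear size.
\end{abstract}

{\bf MR Categories:} Primary 68Q25, Secondary 03F20, 05C80, 82B27.

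\section{Introduction}

Does the {\em order} of a phase transition say anything about the hardness of the
instances found there? Monasson et al.~\cite{mzkst} proposed, from experiments
and nonrigorous statistical mechanics, that it does. Backtracking search should
take exponential time at a discontinuous transition and polynomial time at a
continuous one, with random 3-SAT and random 2-SAT as the two prototypes.

Istrate, Boettcher and Percus~\cite{ibp} proved a version of this proposal for
the {\em spine}, an order parameter due to Bollob\'as et al.~\cite{bbckw} that
they extended to constraint satisfaction problems (CSP). On the continuous side,
their Theorem~1 bounds resolution complexity above the threshold by
$O(2^{\eta n})$ for every $\eta>0$. It is stated for boolean problems at a fixed
density. Its proof, however, works over any finite domain, and it applies from
the moment the growing random formula becomes unsatisfiable, which is when
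resolution complexity is largest. The bound is far from polynomial. Still, the
picture put forward in~\cite{ibp} is that a problem with a sharp threshold and a
continuous spine behaves like 2-SAT, so one expects the gap to be a defect of
the proof.

Other work points the same way. Molloy and Salavatipour~\cite{ms}, extending
results of Mitchell~\cite{mitchell}, classified a standard family of models and
found only constant, polynomial and exponential complexity. In the mixtures of
2-clauses and 3-clauses studied by Achlioptas, Beame and Molloy~\cite{abm},
complexity drops from exponential to linear as the density of 2-clauses passes
1. Chan and Molloy~\cite{cm} proved that {\em every} model with fixed domain and
arity has either exponential complexity at all densities, or polylogarithmic
complexity at all sufficiently large ones. Intermediate complexities are known
for random $k$-SAT with a superlinear number of clauses~\cite{bkps,bw}, far from
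its transition. To our knowledge, no problem in the framework of~\cite{ibp} was
known to be superpolynomial and subexponential at its transition point.

We show that such problems exist, and that they fill the gap. Specifically:

\begin{enumerate}
\item We first determine where to look (Proposition~\ref{where}). With the
definitions of~\cite{ibp} and a positive threshold density, a continuous spine
is possible only for binary constraints. In the boolean case the bound therefore
improves to $O(n)$, and the question concerns binary constraints over larger
domains.

\item For every rational $\alpha\in(0,1)$ we construct such a problem, with a
sharp threshold and a continuous spine, whose first unsatisfiable formula has
general and tree-like resolution complexity $2^{\Theta(n^{\alpha})}$
(Theorem~\ref{main}). The bounds hold with probability $1-\delta$, with
constants depending on $\delta$.

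\item It follows that no bound $2^{n^{\beta}}$ with $\beta<1$ holds at the
transition point for all problems with a continuous spine
(Corollary~\ref{tight}). With $t=18,24,30,\ldots$ domain values we reach the
exponent $1-24/(t+12)$.

\item Finally, the same problems have polynomial refutations at every fixed
density above the threshold (Proposition~\ref{beyond}).
\end{enumerate}

The last item marks the scope of the result. What we show to be nearly optimal
is the bound of~\cite{ibp} taken over the whole unsatisfiable region. We make no
such claim for a fixed density above the threshold. Our hard formulas lie within
$o(n)$ constraints of the threshold, which is why the classifications above do
not see them.

Two ingredients are borrowed. Odd cycles that push variables into a part of the
domain where a coloring problem must be solved appear in an example of Hatami
and Molloy~\cite[Section~2]{hm}, built to study coarse thresholds. The route
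from sparsity to a resolution lower bound is the usual
one~\cite{cs,bw,mitchell}. What is new is a cascade of random graphs that all
become critical at the same density. It amplifies a few odd cycles into a hard
instance of size $n^{\alpha}$, while almost every variable stays out of the
spine.

\section{Preliminaries}

We assume familiarity with random graphs~\cite{bollobas} and with
resolution~\cite{bw}. An event holds {\em w.h.p.}\ if its probability tends to 1
as $n\to\infty$. As in~\cite{ibp}, we use Molloy's model~\cite{molloy}.

\begin{definition}
Let $\mathcal C$ be a nonempty set of $k$-ary relations (templates), $k\ge2$,
over a domain of size $t$. A random constraint on $n$ variables applies a
uniformly chosen template to a uniformly chosen list of $k$ distinct variables.
The random formula $\Phi_m$ of $\CSP(\mathcal C)$ consists of the first $m$
terms of a sequence of independent random constraints. We write $T$ for the
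least $m$ such that $\Phi_m$ is unsatisfiable. The problem has a {\em sharp
threshold at $c^*$} if $T/n\to c^*>0$ in probability.
\end{definition}

Let $\hat C$ be the set of all possible constraints, and $\Var(\Phi)$ the set of
variables that occur in $\Phi$. The following notions are Definitions 3--5
of~\cite{ibp}.

\begin{definition}\label{spine}
The {\em constraint-based spine} $S_C(\Phi)$ is the set of $C\in\hat C$ such
that $\Xi\cup\{C\}$ is unsatisfiable for some satisfiable $\Xi\subseteq\Phi$.
The {\em spine} $S(\Phi)$ is the set of $x\in\Var(\Phi)$ that occur in a member
of $S_C(\Phi)$.

$\CSP(\mathcal C)$ has a {\em continuous spine} if there is an increasing
function $c(\eta)$, $\eta>0$, such that w.h.p.\ $\Phi_{c(\eta)n}$ is
unsatisfiable and $|S(\Phi_{c(\eta)n})|<\eta n$. We also require
$\lim_{\eta\to0}c(\eta)>0$. Continuity of the constraint-based spine is defined
in the same way, with $|S_C|<\eta|\hat C|$.
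\end{definition}

The requirement on the limit only excludes problems that are w.h.p.\
unsatisfiable at every positive density. Both spines grow when constraints are
added. The spine contains every variable of every minimally unsatisfiable
subformula $F$: take $\Xi=F\setminus\{C\}$ for $C\in F$.

\begin{definition}
The CNF formula $\Cl(\Phi)$ has a boolean variable $[x=v]$ for each variable $x$
and value $v$. Its clauses are $\bigvee_v[x=v]$, the clauses
$\neg[x=v]\vee\neg[x=v']$ for $v\ne v'$, and one negative clause for each tuple
forbidden by a constraint. We denote by $\Res(\Phi)$ and $\Tree(\Phi)$ the least
number of clauses in a resolution refutation, and in a tree-like one, of
$\Cl(\Phi)$.
\end{definition}

Both quantities are nonincreasing along $\Phi_T,\Phi_{T+1},\ldots$, so
$\Res(\Phi_T)$ is the {\em peak} resolution complexity of the problem. We use
four standard facts.

\begin{itemize}
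\item Consider a decision tree that queries values of CSP variables and exhibits
a violated constraint at each leaf. If its depth is $q$, then
$\Tree(\Phi)=2^{O(q)}$.
\item Substituting variables or constants for variables, and discarding
satisfied clauses, does not increase resolution complexity.
\item If a CNF formula has $\nu$ variables and clauses of width at most 3, and
every refutation of it contains a clause of width at least $W\ge3$, then every
refutation has size $\exp(\Omega((W-3)^2/\nu))$~\cite{bw}.
\item For $k\ge3$, $c>0$ and $y>1/(k-1)$ there is $\xi>0$ such that w.h.p.\
every set of $j\le\xi n$ variables spans at most $yj$ constraints of
$\Phi_{cn}$~\cite[Lemma~1]{cs}.
\end{itemize}

\section{How to build a hard problem with a continuous spine}

We begin with the restrictions that continuity imposes. The first item below is
the argument of~\cite[Theorem~1]{ibp}.

\begin{proposition}\label{where}
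Suppose that $\CSP(\mathcal C)$ has a continuous spine. Then:
\begin{enumerate}
\item For every $\eta>0$, w.h.p.\ $\Tree(\Phi_T)\le2^{\eta n}$.
\item The arity is $k=2$.
\item If $t=2$, every unsatisfiable instance has resolution complexity $O(n)$.
\end{enumerate}
\end{proposition}

\begin{proof}
1. W.h.p.\ $T\le c(\eta)n$, and a minimally unsatisfiable subformula $F$ of
$\Phi_T$ has fewer than $\eta n$ variables. Querying all of them gives a
refutation of size $2^{O(\eta n)}$, and $\eta$ is arbitrary.

2. Suppose $k\ge3$. Choose $y$ with $1/(k-1)<y<2/k$, and take $\xi$ from the
last fact above for density $c(1)$. Let $\eta<\min(\xi,1)$ and
$\Phi=\Phi_{c(\eta)n}$. W.h.p.\ the subformula $F$ of item~1 satisfies
$k|F|<2|\Var(F)|$, so some variable $z$ occurs in exactly one constraint $C$ of
$F$. Given $x\notin\Var(F)$, replace $z$ by $x$ in $C$. The resulting formula is
isomorphic to $F$, while $F\setminus\{C\}$ is satisfiable. Hence
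$S(\Phi)=\Var(\Phi)$. But w.h.p.\ $|\Var(\Phi)|\ge(1-e^{-kc_0}-o(1))n$, where
$c_0=\lim_{\eta\to0}c(\eta)>0$. This is a contradiction for small $\eta$.

3. Here $\Cl(\Phi)$ is a 2-CNF formula. It is refuted by resolving along two
implication paths, from a literal to its negation and back.
\end{proof}

We therefore work with binary constraints over a larger domain.

\begin{definition}
Fix integers $\ell\ge1$ and $b\ge2$, and let $L=\ell+b-2$. A value is a triple
$(h,s,\kappa)$, made of a {\em height} $h\in\{0,\ldots,L+1\}$, a {\em side}
$s\in\{0,1\}$ and a {\em color} $\kappa\in\{1,2,3\}$. The set
$\mathcal C_{\ell,b}$ consists of the following $L+4$ symmetric relations
between $(h,s,\kappa)$ and $(h',s',\kappa')$:
\[
\begin{array}{lll}
P_0: & h=h'=0,\ \mbox{ or }\ (h,h'>0\mbox{ and }s\ne s'); &\\[2pt]
P_i: & h,h'>i,\ \mbox{ or }\ h,h'\le i & (1\le i<\ell);\\[2pt]
P_i: & h,h'>i,\ \mbox{ or }\ (h,h'\le i\mbox{ and }\kappa=\kappa')
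     & (\ell\le i\le L);\\[2pt]
Q_a: & \mbox{not }(h,h'\le L\mbox{ and }\kappa=\kappa'=a) & (a=1,2,3).
\end{array}
\]
\end{definition}

From now on constants may depend on $\ell$ and $b$. The next definition records
what the $P$-constraints force.

\begin{definition}
For an instance $\Phi$, let $G_i$ be the graph of its $P_i$-constraints, on all
$n$ variables. Let $A_0$ be the union of the non-bipartite components of $G_0$.
For $1\le i\le L$, let $A_i$ be the union of the components of $G_i$ that meet
$A_{i-1}$. Thus $A_0\subseteq\cdots\subseteq A_L$. Let $\lambda(x)$ be the least
$i$ with $x\in A_i$, or $L+1$ if there is none.

For $\ell-1\le i\le L$, consider the graph on $A_i$ formed by the edges of $G_j$
inside $A_j$, for all $\ell\le j\le i$. Its components are the {\em $i$-blocks}.
The $(\ell-1)$-blocks are singletons, and $L$-blocks are simply called {\em
blocks}.

The {\em kernel} $\Psi$ is a labeled multigraph, with loops allowed. For each
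$Q_a$-constraint with both variables in $A_L$ it has an edge labeled $a$ that
joins their blocks. Its vertices are the blocks incident with an edge. A
coloring of the blocks by $\{1,2,3\}$ is {\em good} on a set of edges if no edge
in the set has its label as the color of both its ends.
\end{definition}

Good colorings are the {\em adapted colorings} of Hell and Zhu~\cite{hz}. We
regard $\Psi$ as a CSP over three values, which gives a meaning to $\Cl(\Psi)$
and $\Res(\Psi)$. The sets $A_i$, and hence the number of edges of $\Psi$, can
only grow when constraints are added to $\Phi$.

\begin{proposition}\label{kernel}
Let $\Phi$ be any instance of $\CSP(\mathcal C_{\ell,b})$.
\begin{enumerate}
\item $\Phi$ is satisfiable if and only if $\Psi$ has a good coloring.
\item If $\Phi$ is unsatisfiable, then $\Res(\Phi)\ge\Res(\Psi)$.
\item If some set of $r$ edges of $\Psi$ has no good coloring, then
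$\Tree(\Phi)\le2^{O(r+\log n)}$.
\end{enumerate}
\end{proposition}

\begin{proof}
1. In a solution, a component of $G_0$ either has height 0 throughout or is
properly 2-colored by $s$. So $h=0$ on $A_0$, and by induction $h\le i$ on
$A_i$. Hence $\kappa$ is constant on blocks, and the $Q$-constraints make it a
good coloring.

Conversely, fix sides $s_0$ that properly 2-color the bipartite components of
$G_0$, and set $h=\lambda$ and $s=s_0$. An edge of $G_i$ has both ends in $A_i$
or neither. Therefore the $P$-constraints hold exactly when $\kappa$ is constant
on blocks. The $Q$-constraints then hold exactly when $\kappa$ is good.

2. Substitute false for $[x=(h,s,\kappa)]$ unless $h=\lambda(x)$ and $s=s_0(x)$.
In that remaining case substitute $[X=\kappa]$ if $x$ lies in a vertex $X$ of
$\Psi$, and the truth value of ``$\kappa=1$'' otherwise. By the previous
paragraph, a clause of a $P$-constraint becomes true or becomes
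$\neg[X=\kappa]\vee\neg[X=\kappa']$ with $\kappa\ne\kappa'$. A clause of a
$Q$-constraint becomes true or becomes the clause of its edge. The clauses that
give $x$ exactly one value become true or become the corresponding clauses for
$X$. So every surviving clause belongs to $\Cl(\Psi)$.

3. We describe a decision tree. First we claim that once a variable $x$ with
$h(x)>\lambda(x)$ is known, $O(\log n)$ more queries find a violated constraint.
Let $i=\lambda(x)$, so that $i\le L$.

If $i\ge1$, take a path in $G_i$ from $x$ to some $y\in A_{i-1}$ and query $y$.
If $h(y)\le i$, binary search on the path finds an edge with exactly one end of
height at most $i$, which violates $P_i$. Otherwise $h(y)>i>\lambda(y)$, and we
continue from $y$. If $i=0$, take a closed walk $x=z_0,\ldots,z_q=x$ in $G_0$ of
odd length $q\le2n$. The statement ``$h(z_j)>0$ and $s(z_j)\equiv s(x)+j\pmod2$''
is true for $j=0$ and false for $j=q$. Binary search finds a step at which it
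turns from true to false, and this step violates $P_0$. The claim follows.

Now query the at most $2r$ variables of the given $r$ constraints. If none of
these constraints is violated, there are two possibilities. Either a queried
variable has height $L+1$, and the claim applies, or two queried variables of
one block have different colors. In the second case, binary search along a path
in the block finds an edge $xy$ of some $G_j$ inside $A_j$, with $j\ge\ell$ and
$\kappa(x)\ne\kappa(y)$. Either this edge violates $P_j$, or
$h(x)>j\ge\lambda(x)$ and the claim applies. The depth is $2r+O(\log n)$.
\end{proof}

\section{Spine continuity and peak resolution complexity}

We can now state the main result.

\begin{theorem}\label{main}
Let $\ell\ge1$ and $b\ge2$ be integers, and put
\[
\alpha=\frac{\ell}{\ell+2b},\qquad c^*=\frac{\ell+b+2}{2}.
\]
The problem $\CSP(\mathcal C_{\ell,b})$, whose domain has size $6(\ell+b)$, has
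a sharp threshold at $c^*$. Its spine and its constraint-based spine are
continuous. Moreover, for every $\delta>0$ there is $K$ such that for all large
$n$, with probability at least $1-\delta$,
\begin{equation}\label{location}
K^{-1}n^{1-1/(\ell+2b)}\ \le\ c^*n-T\ \le\ Kn^{1-1/(\ell+2b)}
\end{equation}
and
\begin{equation}\label{peak}
2^{n^{\alpha}/K}\ \le\ \Res(\Phi_T)\ \le\ \Tree(\Phi_T)\ \le\ 2^{Kn^{\alpha}}.
\end{equation}
\end{theorem}

Every rational $\alpha=p/q\in(0,1)$ is obtained, by taking $\ell=4p$ and
$b=2(q-p)$.

We prove the theorem in continuous time. Let $M(d)$, $d\ge0$, be an independent
Poisson process of rate $c^*(n-1)$, and let $\Phi(d)=\Phi_{M(d)}$. In $\Phi(d)$
each template is applied to each pair of variables a Poisson number of times,
with mean $d/n$, and all these numbers are independent. Ignoring multiplicities,
the $L+4$ templates thus define independent copies of the random graph
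$G(d):=G(n,1-e^{-d/n})$. They all become critical at $d=1$, which corresponds to
density $c^*$.

The idea is as follows. At $d=1-\eps$ the set $A_0$ has about $\eps^{-2}$
variables, and each layer multiplies this number by $1/\eps$. The set $A_\ell$
consists mostly of about $N=\eps^{-\ell}$ components of size about $\eps^{-2}$.
The remaining layers inflate them to blocks of size about $w=\eps^{-b}$. The
kernel then has about $(Nw)^2/n$ edges on essentially $N$ vertices, so it stops
being colorable when $Nw^2/n$ passes a constant.

Accordingly, for a constant $\Delta>0$ we set
\begin{equation}\label{scales}
\eps=(\Delta n)^{-1/(\ell+2b)},\qquad N=\eps^{-\ell}=(\Delta n)^{\alpha},
\qquad w=\eps^{-b}.
\end{equation}
Note that $Nw^2=\Delta n$, that $Nw=\eps^{-(L+2)}$, and that $\eps^3n\to\infty$.
The $o(1)$ terms below may depend on $\Delta$.

\subsection{The size of the spine}

Let $\cone_0(x)$ be the component of $x$ in $G_0$. Let $\cone_i(x)$ be the union
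of the components of $G_i$ that meet $\cone_{i-1}(x)$, and write
$\cone(x)=\cone_L(x)$. Call $x$ {\em quiet} if $\cone(x)\cap A_L=\emptyset$ and
no $Q$-constraint joins a variable of $\cone(x)$ to a variable of
$\cone(x)\cup A_L$.

\begin{lemma}\label{quiet}
A quiet variable of $\Phi$ occurs in no member of $S_C(\Phi)$.
\end{lemma}

\begin{proof}
Let $x$ be quiet, let $\Xi\subseteq\Phi$ be satisfiable, and let $C\in\hat C$
have variables $x$ and $y$. Write $A_j'$ and $A_j''$ for the sets $A_j$ of $\Xi$
and of $\Xi\cup\{C\}$, and put $U_j=A_j''\setminus A_j'$. Cones always refer to
$\Phi$. Note that every $A_j'$ is disjoint from $\cone(x)$.

We claim that $U_j\subseteq\cone_j(x)$ for all $j$. If $C$ is a $Q$-constraint,
all $U_j$ are empty. Suppose that $C$ is a $P_i$-constraint, so that $U_j$ is
empty for $j<i$. Let $X$ and $Y$ be the components of $x$ and $y$ in the graph
$G_i$ of $\Xi$. Then $X\subseteq\cone_i(x)$, so $X$ misses $A_i'$. If $X\ne Y$
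and $Y$ also misses $A_i'$, then joining them creates no odd cycle (when $i=0$)
and no connection to $A'_{i-1}$ (when $i\ge1$), so $U_i$ is empty. In the other
cases $U_i\subseteq X$. The claim follows for $j>i$ by induction.

Take the colors of a solution of $\Xi$. Keep them on $A_L'$, and give all of
$\cone(x)$ the color that $y$ had. For $j\ge\ell$, a $P_j$-constraint of $\Xi$
inside $A_j''$ lies inside $A_j'$ or inside $U_j$, so its variables have equal
colors. So do $x$ and $y$. The coloring is therefore constant on the blocks of
$\Xi\cup\{C\}$.

Since $x$ is quiet, a $Q$-constraint of $\Xi$ inside $A_L''$ lies inside $A_L'$,
where no color has changed. If $C$ is a $Q$-constraint, then $x\notin A_L''$, so
$C$ contributes no edge to the kernel. Hence the coloring is good, and
$\Xi\cup\{C\}$ is satisfiable by Proposition~\ref{kernel}.
\end{proof}

\begin{lemma}\label{mostquiet}
For every $\eta>0$ there is $d>1$ such that w.h.p.\ fewer than $\eta n$
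variables of $\Phi(d)$ fail to be quiet.
\end{lemma}

\begin{proof}
Let $W_R$ be the set of variables that, in at least one of the $L+4$ graphs, do
not lie in a tree component with at most $R$ vertices. The fraction of vertices
of $G(d)$ in such components converges in probability to
$\sum_{j\le R}(dj)^{j-1}e^{-dj}/j!$. This sum is continuous in $d$, and at $d=1$
it tends to 1 as $R\to\infty$~\cite[Chapter~5]{bollobas}. So for every $\beta>0$
there is $R(\beta)$ such that w.h.p.\ $|W_{R(\beta)}|\le\beta n$, for every fixed
$d$ close enough to 1.

Let $\Gamma(U)$ be the union of all components, in all $L+4$ graphs, that meet
the set $U$. For every $R$ we have $|\Gamma(U)|\le|W_R|+(L+4)R|U|$. Put
\[
\beta_0=\eta/2,\qquad \beta_{j+1}=\frac{\beta_j}{2(L+4)R(\beta_j/2)},
\]
and let $R=R(\beta_{2L+2})$ and $W=W_R$. For $d>1$ close enough to 1, w.h.p.\
$|W|\le\beta_{2L+2}n$, and for each $j\le2L+1$ every set $U$ of size at most
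$\beta_{j+1}n$ has $|\Gamma(U)|\le\beta_jn$. Hence
$|\Gamma^{2L+2}(W)|\le\eta n/2$.

Let $x\notin\Gamma^{2L+2}(W)$. Then $\Gamma^{L+2}(\{x\})$ misses $\Gamma^L(W)$,
which contains both $W$ and $A_L$. Since
$\cone(x)\subseteq\Gamma^{L+1}(\{x\})$, the cone misses $A_L$, and no
$Q$-constraint joins it to $A_L$. It also misses $W$, so it has at most
$R^{L+1}$ variables. Thus $x$ is quiet unless its cone spans a $Q$-constraint.

Cones are independent of the $Q$-constraints. So for any given variable, the
probability that its cone has size at most $R^{L+1}$ and spans a $Q$-constraint
is $O(1/n)$. W.h.p.\ there are only $o(n)$ such variables.
\end{proof}

\subsection{Sparsity of the kernel}

In this subsection and the next we consider $\Phi(d)$ with $d=1-\eps$, in the
notation of~\eqref{scales}. We first show that $A_L$ is not concentrated in a
few blocks.

\begin{lemma}\label{sizes}
For every $\delta>0$ there is $K\ge1$, independent of $\Delta$, such that with
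probability at least $1-\delta-o(1)$,
\[
|A_i|\le K\eps^{-(i+2)}\quad(0\le i\le L),\qquad
\sum_{\mathrm{blocks}\ X}|X|^{10}\le KNw^{10}.
\]
\end{lemma}

\begin{proof}
A variable of $A_0$ starts a path in $G_0$, on $j$ vertices say, whose last
vertex has an additional edge back to the path. Counting such paths gives
$\E|A_0|\le\sum_j jn^j(d/n)^j\le\eps^{-2}$. The component of a given vertex in
$G_i$ has expected size at most $\sum_{j\ge0}d^j=1/\eps$, and $G_i$ is
independent of $A_{i-1}$. So $\E|A_i|\le\eps^{-(i+2)}$, and Markov's inequality
gives the first bound.

For the second bound, define for $\ell-1\le i\le L$
\[
u_i=2(\eps/4)^{i-\ell+2},\qquad
Z_i=\sum_{i\mbox{\scriptsize-blocks }X}\bigl(e^{u_i|X|}-1\bigr).
\]
Since $u_{\ell-1}=\eps/2$, we have $\E Z_{\ell-1}\le\eps\,\E|A_{\ell-1}|\le N$.
We claim that for $\ell\le i\le L$,
\begin{equation}\label{step}
Z_{i-1}\le\eps u_{i-1}^2n/16\quad\Longrightarrow\quad
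\E[Z_i\mid G_0,\ldots,G_{i-1}]\le Z_{i-1}.
\end{equation}

To prove this, condition on $G_0,\ldots,G_{i-1}$. Put $u=u_{i-1}/2\le\eps/4$, so
that $u_i=\eps u/2$. Partition the variables into {\em cells}: the
$(i-1)$-blocks, and the singletons outside $A_{i-1}$. We have
$j(e^{uj}-1)\le(e^{2uj}-1)/u$ for $j\ge1$, and $e^u-1\le u+u^2$. The hypothesis
of~\eqref{step} therefore gives
\begin{equation}\label{drift}
\frac dn\sum_{\mathrm{cells}\ Y}|Y|\bigl(e^{u|Y|}-1\bigr)
\le(1-\eps)(u+u^2)+\frac{Z_{i-1}}{un}
\le u-\frac{3\eps u}4+\frac{\eps u}4=u-u_i.
\end{equation}

Fix an $(i-1)$-block $X$, and explore the $i$-block $X^+$ that contains it.
Initially only the cell $X$ is discovered. At each step we process a discovered
cell $Y$, by discovering all new cells joined to it in $G_i$. Each undiscovered
cell $Y'$ is found independently, with probability at most $d|Y||Y'|/n$. Let $V$
be the total size of the processed cells, and $V'$ that of the discovered but
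unprocessed ones. In conditional expectation, the step multiplies
$\exp(u_iV+uV')$ by at most
\[
e^{(u_i-u)|Y|}\prod_{Y'}
\Bigl(1+\frac{d|Y||Y'|}{n}\bigl(e^{u|Y'|}-1\bigr)\Bigr),
\]
which is at most 1 by~\eqref{drift}. At the end $V=|X^+|$ and $V'=0$. Hence
$\E e^{u_i|X^+|}\le e^{u|X|}\le e^{u_{i-1}|X|}$. Every $i$-block is $X^+$ for
some $X$, so subtracting 1 and summing over $X$ proves~\eqref{step}.

For $i\le L$ we have $u_{i-1}\ge2(\eps/4)^{b-1}$, and so
$\eps u_{i-1}^2n=\Omega(N/(\eps\Delta))$. Thus for large $n$ the hypothesis
of~\eqref{step} follows from any bound $Z_{i-1}\le K'N$ with $K'$ constant.
Applying Markov's inequality to $Z_{\ell-1},\ldots,Z_L$ in turn gives
$Z_L\le(2b/\delta)^bN$ with probability at least $1-\delta/2$, for large $n$.
Finally $(u_L|X|)^{10}\le10!\,(e^{u_L|X|}-1)$ and $u_L=2\cdot4^{-b}/w$.
\end{proof}

Call $\Psi$ {\em $r_0$-sparse} if every set of $r\le r_0$ edges touches at least
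$3r/4$ vertices.

\begin{lemma}\label{sparse}
For every $\delta>0$ there is $K_1$, independent of $\Delta$, such that with
probability at least $1-\delta-o(1)$ the kernel has at most $K_1\Delta N$ edges
and is $\gamma N$-sparse, where $\gamma=\min\{1,(K_1\Delta)^{-8}\}$.
\end{lemma}

\begin{proof}
Condition on graphs $G_0,\ldots,G_L$ that satisfy Lemma~\ref{sizes} for
$\delta/2$. Then $|A_L|\le KNw$, and the expected number of edges of $\Psi$ is
at most $3(KNw)^2/n=3K^2\Delta N$. Markov's inequality gives the first claim,
with failure probability at most $\delta/2$, if $K_1\ge6K^2/\delta$.

Let $r\le N$. By H\"older's inequality, any $2r$ blocks together contain at most
\[
(2r)^{9/10}(KNw^{10})^{1/10}\le2KNw\,(r/N)^{9/10}
\]
variables. Consider a sequence of $2r$ variables of $A_L$ that meets fewer than
$3r/4$ blocks. More than $5r/4$ of its terms lie in a block met earlier in the
sequence. Choosing the positions of these terms first, we see that there are at
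most $2^{2r}(2KNw)^{2r}(r/N)^{9r/8}$ such sequences.

For $r$ prescribed pairs of variables, the expected number of ordered $r$-tuples
of distinct $Q$-constraints on those pairs is at most $(3/n)^r$. (Repeated copies
of a constraint count as distinct.) Since $r!\ge(r/e)^r$, the expected number of
sets of $r$ edges that touch fewer than $3r/4$ blocks is at most
\[
\Bigl(\frac{48eK^2N^2w^2}{rn}\Bigr)^r\Bigl(\frac rN\Bigr)^{9r/8}
=\Bigl(48eK^2\Delta\,(r/N)^{1/8}\Bigr)^r.
\]
Take $K_1\ge96eK^2$. For $r\le\gamma N$ this quantity is at most $2^{-r}$, and
for each fixed $r$ it tends to 0. Its sum over $1\le r\le\gamma N$ is therefore
$o(1)$.
\end{proof}

Sparsity gives width by the method of~\cite{bw}.

\begin{lemma}\label{width}
Let $\Psi$ be $r_0$-sparse, with $r_0\ge2$. Then every set of at most $r_0$
edges has a good coloring, and every resolution refutation of $\Cl(\Psi)$
contains a clause of width at least $r_0/24$.
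\end{lemma}

\begin{proof}
Say that a set $F$ of edges {\em implies} a clause $D$ if every coloring that is
good on $F$ satisfies $D$. Let $\mu(D)$ be the least size of such a set, or
$\infty$ if there is none.

Suppose that $1\le\mu(D)=r\le r_0$, and let $F$ be a witness of size $r$. At
most $2r/3$ vertices are incident with three or more edges of $F$. So at least
$3r/4-2r/3=r/12$ vertices are incident with one or two. Let $X$ be such a vertex
and $f\in F$ an edge at $X$. By minimality, some coloring is good on
$F\setminus\{f\}$ and falsifies $D$. Recolor $X$ with a color that labels none
of its edges in $F$. The new coloring is good on $F$, so it satisfies $D$. Thus
$D$ has a literal that refers to $X$, and the width of $D$ is at least $r/12$.

The empty set does not imply the empty clause, so it follows that the empty
clause has $\mu>r_0$. This is the first assertion. For the second, initial
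clauses have $\mu\le1$, and $\mu$ is subadditive under resolution. The first
clause of a refutation with $\mu>r_0$ therefore has a parent with
$r_0/2<\mu\le r_0$. This parent has width at least $r_0/24$.
\end{proof}

\subsection{Threshold location}

We now show that the kernel has no good coloring when $\Delta$ is large. This
needs lower bounds that match Lemma~\ref{sizes}. Call a component of $G(1-\eps)$
{\em large} if it has at least $\eps^{-2}$ vertices. The first item below is a
classical count of tree components~\cite{bollobas}; we include the proof for
completeness.

\begin{lemma}\label{large}
Let $\eps\to0$ and $\eps^3n\to\infty$.
\begin{enumerate}
\item W.h.p.\ $G(1-\eps)$ has at least $\eps^3n/50$ large components.
\item Let $B$ be a fixed set of vertices with $\eps|B|\to\infty$ and
$|B|=o(\eps^2n)$. W.h.p.\ the large components that meet $B$ contain at least
$|B|/(100\eps)$ vertices.
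\end{enumerate}
\end{lemma}

\begin{proof}
1. Let $d=1-\eps$ and $p=1-e^{-d/n}$. Let $Y$ count the tree components whose
order $j$ lies in $[\eps^{-2},2\eps^{-2}]$. In this range $j^3/n^2$ and
$\eps j^2/n$ tend to 0. So, uniformly in $j$, the expected number of tree
components of order $j$ is
\[
\binom nj j^{j-2}p^{j-1}(1-p)^{j(n-j)+\binom j2-j+1}
=(1+o(1))\frac{n\,(de^{1-d})^j}{\sqrt{2\pi}\,j^{5/2}}.
\]
Since $de^{1-d}=\exp(-\eps^2/2+O(\eps^3))$, summing over $j$ gives
$\E Y\ge\eps^3n/40$ for large $n$.

For disjoint sets of sizes $j$ and $j'$, the probability that both are tree
components is the product of the two probabilities times $e^{djj'/n}$. Also
$\binom{n-j}{j'}\le\binom n{j'}e^{-jj'/n}$. Since $d<1$, this gives
$\E[Y(Y-1)]\le(\E Y)^2$. The variance of $Y$ is thus at most $\E Y$, and
Chebyshev's inequality applies.

2. By symmetry we may fix a graph as in item~1 and choose $B$ uniformly among
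the sets of its size. Select $q=\lceil\eps^3n/50\rceil$ large components, and in
each a subset of $\sigma=\lceil\eps^{-2}\rceil$ vertices. The number of elements
of $B$ in these subsets is hypergeometric, with mean
$\rho=q\sigma|B|/n\ge\eps|B|/50\to\infty$ and variance at most $\rho$. The
expected number of pairs of elements of $B$ in a common subset is at most
$q\sigma^2(|B|/n)^2=o(\rho)$. Hence w.h.p.\ $B$ meets at least
$\rho/2\ge\eps|B|/100$ large components.
\end{proof}

\begin{lemma}\label{seed}
For every $\delta>0$ there is $\gamma_0>0$, independent of $\Delta$, such that
$|A_0|\ge\gamma_0\eps^{-2}$ with probability at least $1-\delta-o(1)$.
\end{lemma}

\begin{proof}
Fix $J$ with $e^{-J/1000}\le\delta$ and put $\eps_j=2^j\eps$. Expose $G_0$ at the
times $1-\eps_J<\cdots<1-\eps_0$. By Lemma~\ref{large}, for each $1\le j\le J$,
w.h.p.\ at time $1-\eps_j$ there are at least $\eps_j^3n/50$ components with at
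least $\eps_j^{-2}$ vertices each.

Suppose that all of them are bipartite. Then each contains at least
$\eps_j^{-4}/10$ pairs of vertices on the same side, for a total of at least
$n/(500\eps_j)$ pairs. The next time interval has length $\eps_j/2$. Given the
past, one of these pairs receives an edge during that interval with probability
at least $1-e^{-1/1000}$.

So, except with probability $e^{-J/1000}+o(1)$, by time $1-\eps$ there is a
non-bipartite component with at least $\eps_J^{-2}$ vertices. Take
$\gamma_0=4^{-J}$.
\end{proof}

\begin{lemma}\label{window}
For every $\delta>0$ there are $0<\Delta_0<\Delta_1$ such that, each with
probability at least $1-\delta-o(1)$, the formula $\Phi(1-\eps)$ is satisfiable
for $\Delta=\Delta_0$ and unsatisfiable for $\Delta=\Delta_1$.
\end{lemma}

\begin{proof}
Take $\Delta_0=1/K_1$ in Lemma~\ref{sparse}. With the required probability the
kernel has at most $N$ edges and is $N$-sparse. It then has a good coloring by
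Lemma~\ref{width}, and Proposition~\ref{kernel} applies.

For the other direction, take $K$ and $\gamma_0$ from Lemmas~\ref{sizes}
and~\ref{seed}, each applied with $\delta/2$. We expose $G_0,\ldots,G_L$ in
order and choose sets $B_i\subseteq A_i$ with
\[
|B_i|=\lceil\gamma_0100^{-i}\eps^{-(i+2)}\rceil.
\]
Lemma~\ref{seed} provides $B_0$. For $i\ge1$ we choose $B_i$ inside the large
components of $G_i$ that meet $B_{i-1}$. This is w.h.p.\ possible by
Lemma~\ref{large}. Indeed $\eps|B_{i-1}|\to\infty$, and
$|B_{i-1}|=O(\eps^{-(L+1)})$, whereas $\eps^2n=\eps^{-(L+b)}/\Delta$ with
$b\ge2$.

The set $B_\ell$ is covered by large components of $G_\ell$ contained in
$A_\ell$. There are at most $\eps^2|A_\ell|\le KN$ of these, and each lies in a
single block. By construction, every variable of $B_L$ shares its block with a
variable of $B_\ell$. So $B_L$ meets at most $KN$ blocks. Also
$|B_L|\ge\gamma_1Nw$, where $\gamma_1=\gamma_0100^{-L}$.

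Now expose the $Q$-constraints. Each coloring of these blocks gives some color
$a$ to at least $|B_L|/3$ variables. For large $n$, the probability that no
$Q_a$-constraint joins two of them is at most
\[
\exp\bigl(-|B_L|^2/(20n)\bigr)\le\exp\bigl(-\gamma_1^2\Delta N/20\bigr).
\]
There are at most $3^{KN}$ colorings. Since $K$ and $\gamma_1$ do not depend on
$\Delta$, we may take $\Delta_1>\max\{\Delta_0,40K/\gamma_1^2\}$. Then w.h.p.\
none of these colorings extends to a good coloring of $\Psi$, and
Proposition~\ref{kernel} completes the proof.
\end{proof}

\subsection{The height of the peak}

\begin{proof}[Proof of Theorem~\ref{main}]
Apply Lemma~\ref{window} with $\delta/4$, and let $\eps'>\eps''$ be the values
of $\eps$ for $\Delta_0$ and $\Delta_1$. Apply Lemma~\ref{sparse} with
$\delta/4$ and $\Delta=\Delta_1$. With probability at least $1-3\delta/4-o(1)$
we have
\[
M(1-\eps')<T\le M(1-\eps''),
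\]
and the kernel $\Psi$ of $\Phi(1-\eps'')$ has $O(n^{\alpha})$ edges and is
$\Omega(n^{\alpha})$-sparse. The constants depend on $\delta$.

Both $\eps'n$ and $\eps''n$ have order $n^{1-1/(\ell+2b)}$, which is much larger
than $\sqrt n$. So w.h.p.\ $M(1-\eps)=c^*n-(1+o(1))c^*\eps n$ for both values of
$\eps$. This proves~\eqref{location}, and with it the sharp threshold at $c^*$.

The formula $\Cl(\Psi)$ has $O(n^{\alpha})$ variables and clauses of width at
most 3. By Lemma~\ref{width} its refutations need width $\Omega(n^{\alpha})$.
The size-width relation and Proposition~\ref{kernel} give
\[
\Res(\Phi_T)\ \ge\ \Res(\Phi(1-\eps''))\ \ge\ \Res(\Psi)\ \ge\
2^{\Omega(n^{\alpha})}.
\]
On the other hand, the kernel of $\Phi_T$ has no good coloring, and it has no
more edges than $\Psi$. Item~3 of Proposition~\ref{kernel} gives
$\Tree(\Phi_T)\le2^{O(n^{\alpha})}$. This proves~\eqref{peak}.

It remains to prove continuity. Given $0<\eta<1$, take $d>1$ from
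Lemma~\ref{mostquiet}. For every $c\in(c^*,dc^*)$, w.h.p.\ $\Phi_{cn}$ is
unsatisfiable and is contained in $\Phi(d)$. By Lemma~\ref{quiet} and
monotonicity, all members of $S_C(\Phi_{cn})$ then lie within one set of fewer
than $\eta n$ variables. So $|S(\Phi_{cn})|<\eta n$ and
$|S_C(\Phi_{cn})|<\eta|\hat C|$. Every $c>c^*$ close enough to $c^*$ will do, so
$c(\eta)$ can be chosen increasing, with limit $c^*$.
\end{proof}

The hardness can also be stated with high probability, and for a deterministic
number of constraints.

\begin{cor}\label{tight}
For every $\beta<1$ there is a set $\mathcal C$ of binary templates over a
finite domain such that $\CSP(\mathcal C)$ has a sharp threshold at some $c^*$,
has a continuous spine, and satisfies the following.
\begin{enumerate}
\item W.h.p.\ $\Res(\Phi_T)\ge2^{n^{\beta}}$.
\item There is a sequence $m=m(n)=(c^*-o(1))n$ such that w.h.p.\ $\Phi_m$ is
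unsatisfiable and $\Res(\Phi_m)\ge2^{n^{\beta}}$.
\end{enumerate}
Any domain size $t\in\{18,24,30,\ldots\}$ with $1-24/(t+12)>\beta$ suffices.
\end{cor}

\begin{proof}
Take $b=2$ and $t=6(\ell+2)$, so that $\alpha=1-24/(t+12)>\beta$. Item~1 follows
from~\eqref{peak}, since $\delta$ is arbitrary.

For item~2, fix an integer $j$. Take $\Delta_1$ from Lemma~\ref{window} for
$\delta=1/j$, let $\eps$ be the corresponding value, and put
$m_j=\lfloor c^*n(1-\eps/2)\rfloor$. W.h.p.\
$\Phi(1-\eps)\subseteq\Phi_{m_j}\subseteq\Phi(1-\eps/4)$. The last formula
corresponds to the constant $\Delta=4^{\ell+2b}\Delta_1$, so Lemmas~\ref{sparse}
and~\ref{width} apply to it as in the proof of the theorem. Hence for all large
$n$, with probability at least $1-3/j$, the formula $\Phi_{m_j}$ is
unsatisfiable and has resolution complexity at least $2^{n^{\beta}}$. Now let
$j=j(n)$ tend to infinity slowly enough.
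\end{proof}

\section{Beyond the transition point: fixed densities}

The peak in Theorem~\ref{main} cannot be detected at any fixed density above the
threshold.

\begin{proposition}\label{beyond}
For $\CSP(\mathcal C_{\ell,b})$ and every fixed $c>c^*$, w.h.p.\
$\Tree(\Phi_{cn})=n^{O(1)}$.
\end{proposition}

\begin{proof}
Choose $1<d'<d<c/c^*$. All the following statements hold w.h.p. We have
$\Phi(d)\subseteq\Phi_{cn}$. At time $d'$ the graph $G_0$ has a component of
linear size. If it is bipartite, it has $\Omega(n^2)$ pairs on the same side,
and one of them receives an edge by time $d$. So $|A_0|=\Omega(n)$ in $\Phi(d)$.

The vertex set of the giant component of $G_L$ is independent of $A_0$, and
uniformly distributed given its size. It therefore meets $A_0$, and so lies in a
single block. Having linear size, it spans a $Q_a$-constraint for each $a$. These
give three loops at one vertex of $\Psi$, and no coloring is good on all three.
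Apply item~3 of Proposition~\ref{kernel} with $r=3$.
\end{proof}

\section{Discussion}

A continuous spine guarantees that the first contradiction involves $o(n)$
variables. We have shown that this contradiction can still encode a hard
instance on $n^{\alpha}$ variables, for any rational $\alpha\in(0,1)$. Over
general finite domains, then, a continuous spine does not make a problem
resemble 2-SAT in its peak resolution complexity, and the exponent $o(n)$
obtained by the argument of~\cite{ibp} cannot be lowered to a fixed power
$n^{\beta}$ with $\beta<1$. Our lower bounds concern resolution and the
algorithms it simulates. They say nothing about arbitrary algorithms.

In our examples the domain grows as $\alpha$ approaches 1. We do not know
whether a single problem with a continuous spine can have peak complexity
$2^{n^{1-o(1)}}$, or whether an irrational exponent can occur. Nor do we know the
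smallest domain that allows a continuous spine together with a superpolynomial
peak. By Proposition~\ref{where} and Theorem~\ref{main}, its size is between 3
and 18.

\begin{thebibliography}{99}

\bibitem{abm} D.~Achlioptas, P.~Beame and M.~Molloy. A sharp threshold in proof
complexity yields lower bounds for satisfiability search. {\em J. Comput. System
Sci.} 68 (2004), 238--268.

\bibitem{bkps} P.~Beame, R.~Karp, T.~Pitassi and M.~Saks. The efficiency of
resolution and Davis--Putnam procedures. {\em SIAM J. Comput.} 31 (2002),
1048--1075.

\bibitem{bw} E.~Ben-Sasson and A.~Wigderson. Short proofs are
narrow---resolution made simple. {\em J. ACM} 48 (2001), 149--169.

\bibitem{bollobas} B.~Bollob\'as. {\em Random Graphs}, second edition. Cambridge
University Press, 2001.

\bibitem{bbckw} B.~Bollob\'as, C.~Borgs, J.~T.~Chayes, J.~H.~Kim and
D.~B.~Wilson. The scaling window of the 2-SAT transition. {\em Random Structures
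Algorithms} 18 (2001), 201--256.

\bibitem{cm} S.~O.~Chan and M.~Molloy. A dichotomy theorem for the resolution
complexity of random constraint satisfaction problems. In {\em Proc. 49th FOCS}
(2008), 634--643.

\bibitem{cs} V.~Chv\'atal and E.~Szemer\'edi. Many hard examples for resolution.
{\em J. ACM} 35 (1988), 759--768.

\bibitem{hm} H.~Hatami and M.~Molloy. Sharp thresholds for constraint
satisfaction problems and homomorphisms. {\em Random Structures Algorithms} 33
(2008), 310--332. arXiv:0903.2579.

\bibitem{hz} P.~Hell and X.~Zhu. On the adaptable chromatic number of graphs.
{\em European J. Combin.} 29 (2008), 912--921.

\bibitem{ibp} G.~Istrate, S.~Boettcher and A.~G.~Percus. Spines of random
constraint satisfaction problems: definition and connection with computational
complexity. {\em Ann. Math. Artif. Intell.} 44 (2005), 353--372.
arXiv:cs/0503082.

\bibitem{mitchell} D.~Mitchell. Resolution complexity of random constraints. In
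{\em Proc. CP 2002}, Lecture Notes in Computer Science 2470, Springer, 2002.

\bibitem{molloy} M.~Molloy. Models and thresholds for random constraint
satisfaction problems. In {\em Proc. 34th STOC} (2002), 209--217.

\bibitem{ms} M.~Molloy and M.~R.~Salavatipour. The resolution complexity of
random constraint satisfaction problems. {\em SIAM J. Comput.} 37 (2007),
895--922.

\bibitem{mzkst} R.~Monasson, R.~Zecchina, S.~Kirkpatrick, B.~Selman and
L.~Troyansky. Determining computational complexity from characteristic `phase
transitions'. {\em Nature} 400 (1999), 133--137.

\end{thebibliography}

\end{document}
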